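\documentclass[10pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bk}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\bm{\varepsilon}}

\title{A short proof of the $L^2$ Galerkin error bound for LQ-type stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Banisch and Hartmann discretize a class of stochastic control problems by a Galerkin projection of an equivalent linear boundary value problem. For an elliptic bilinear form, their main theorem bounds the $L^2$ error by an explicit multiple of the best-approximation error. We prove this theorem, with the same constant, by testing the error equation once. The proof uses no coordinates, inverses or square roots. The form need not be symmetric, and it has to be elliptic only on the discrete test space. For the basis of committor functions, one application of the strong Markov property gives a sharper form of their best-approximation bound, after a missing factor of the inverse temperature is restored. A one-dimensional example shows that this factor cannot be dropped, and that the constant in the main theorem can be infinite for committors. For that basis the same testing argument gives a finite bound.
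\end{abstract}

\tableofcontents

\section{Introduction}

A Galerkin solution of a symmetric elliptic problem is optimal in the energy norm. How far from optimal can it be in $L^2$? Banisch and Hartmann \cite{BH13,BH16} met this question when approximating controlled diffusions by Markov decision problems with very few states, where there is no mesh size to send to zero. Their main result \cite[Thm.~2]{BH13} compares the Galerkin error $\err$ with the best-approximation error $\err_0$:
\begin{equation}\label{main}
\left(\frac{\err}{\err_0}\right)^2\le 1+\frac{1}{\alpha_2^2}\,\|QBQ^\perp\|^2 .
\end{equation}
Here $B$ is the operator of the problem, $\alpha_2$ is its ellipticity constant, and $Q$ is the orthogonal projection onto the discrete test space. A second result \cite[Thm.~3]{BH13} estimates $\err_0$ for a basis of committor functions.\footnote{All theorem numbers and all corrections below refer to the arXiv text \cite{BH13}. We have not compared it with the journal version \cite{BH16} and make no claim about the latter.}

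The proof of (\ref{main}) in \cite[App.~A]{BH13} works in coordinates. It derives linear systems for the Galerkin solution and for the best approximation, introduces the scalar product of the mass matrix, takes a matrix square root, and returns to function space through a formula for $Q$. A shorter route is available from numerical linear algebra, and it is the closest earlier work known to us. Saad \cite{Saad81} bounds the residual of the best approximation in the projected system, applies the inverse of the projected matrix, and concludes by Pythagoras' theorem. This gives the matrix version of (\ref{main}) with the norm of that inverse in place of $1/\alpha_2$; a further step then bounds the inverse by ellipticity. Yu and Bertsekas \cite{YB10} obtain related bounds for projected fixed point equations, also through an inverse. See \cite{Stewart} for the analogue for eigenvectors.

In this article we obtain (\ref{main}) from the single line (\ref{chain}) below, in which each hypothesis is used once. No projected system is set up, so there is no residual to estimate and no inverse to construct or bound. The orthogonal splitting of the error is the one in \cite{Saad81,BH13}, and testing with the discrete part of an error is a classical device, familiar from Strang's lemmas \cite{Ciarlet}. Our observation is that this test replaces all the intermediate steps. The saving is large compared with \cite{BH13}, and more modest compared with Saad's route.

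We also give a short proof of the committor estimate. The argument in \cite[App.~B]{BH13}, which follows Sarich \cite{Sarich}, inverts the generator between the core sets, invokes a bound on its principal eigenvalue, and solves an auxiliary Dirichlet problem. We keep its interpolant and replace those three steps by stopping the Feynman--Kac formula at the cores.

\paragraph{A two-dimensional paradigm}
Let $B$ be a symmetric positive definite $2\times2$ matrix with first row $(\alpha_2,\gamma)$, and let the Galerkin space be the first coordinate axis. If the error is $(v,w)$, then $\err_0=|w|$ and the Galerkin condition reads $\alpha_2v+\gamma w=0$. Hence
\[
\err^2=v^2+w^2=\left(1+\gamma^2/\alpha_2^2\right)\err_0^2 .
\]
The general proof is this calculation, carried out in the plane spanned by the two orthogonal components of the error.

\paragraph{Organization of the article}
Section \ref{sec:control} recalls the linear boundary value problem. Section \ref{sec:galerkin} proves the main theorem and can be read on its own. Section \ref{sec:committor} treats the committor basis. Section \ref{sec:example} contains an example that calls for two corrections to \cite{BH13}. A supplementary estimate is proved in the appendix.

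\subsection{Notation and standing assumptions}

\paragraph{Dynamics}
The setting is that of \cite{BH13}. Let $\cS\subset\R^d$ be a bounded Lipschitz domain, $V$ a $C^2$ potential that is bounded below, and $\eps>0$ the temperature. We write $X_t$ for the diffusion with generator
\[
L=\eps\Delta-\nabla V\cdot\nabla
\]
and reflection at $\partial\cS$, and $\bE_x$ for the expectation given $X_0=x$. For a closed set $C$ let $\tau_C=\inf\{t\ge0\colon X_t\in C\}$.

\paragraph{Invariant measure}
The measure $d\mu=e^{-V/\eps}dx$ is normalized to have mass one. The scalar product and norm of $L^2(\cS,\mu)$ are $\bk{\cdot}{\cdot}$ and $\|\cdot\|$. We regard the Sobolev space $H=H^1(\cS,\mu)$ as an inner product space under this $L^2$ scalar product.

\paragraph{Cost}
The running cost $f$ is nonnegative and bounded. The target $A\subset\cS$ is closed, and $\tau_A<\infty$ almost surely.

\section{Optimal control and the linear boundary value problem}\label{sec:control}

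A controller adds a drift $u_t$ to the dynamics and pays $f+|u_t|^2/4$ per unit time until $A$ is reached. If $W$ is the minimal expected cost, then Fleming's logarithmic transformation $\phi=e^{-W/\eps}$ \cite[Ch.~VI]{FS} leads to
\begin{equation}\label{bvp}
(L-\eps^{-1}f)\phi=0\ \text{ in }\cS\setminus A,\qquad
\phi=1\ \text{ on }A,\qquad
\nu\cdot\nabla\phi=0\ \text{ on }\partial\cS ,
\end{equation}
with $\nu$ the outer normal. As in \cite{BH13}, the object to be approximated is the continuous solution $\phi\in H$ of this problem. It has two standard descriptions. The first is the weak form
\begin{equation}\label{weak}
\cB(\phi,\psi)=0\quad\text{for all $\psi\in H$ vanishing on $A$},
\end{equation}
where
\[
\cB(w,\psi)=\cE(w,\psi)+\eps^{-1}\bk{fw}{\psi},\qquad
\cE(w,\psi)=\eps\bk{\nabla w}{\nabla\psi}.
\]
The second is the Feynman--Kac formula
\begin{equation}\label{FK}
\phi(x)=\bE_x\left[\exp\left(-\frac1\eps\int_0^{\tau_A}f(X_t)\,dt\right)\right],
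\end{equation}
which shows that $0<\phi\le1$.

\section{Discretization: error of the Galerkin projection}

\subsection{The bound for a general basis}\label{sec:galerkin}

Let $\chi_1,\dots,\chi_n\in H$ vanish on $A$ and let $\chi_{n+1}\in H$ equal one on $A$. Put
\[
D_0=\operatorname{lin}\{\chi_1,\dots,\chi_n\},\qquad D=\chi_{n+1}+D_0 .
\]
A Galerkin solution is a function $\hat\phi\in D$ with $\cB(\hat\phi,v)=0$ for all $v\in D_0$. By (\ref{weak}) it satisfies
\begin{equation}\label{orth}
\cB(\phi-\hat\phi,v)=0\quad\text{for all }v\in D_0 .
\end{equation}

\paragraph{Discretization error}
The two errors to be compared are
\[
\err=\|\phi-\hat\phi\|,\qquad \err_0=\inf_{\psi\in D}\|\phi-\psi\| .
\]
We assume that there is an $\alpha_2>0$ with\footnote{In \cite{BH13} ellipticity is assumed on all of $H$. It is printed there without the square, but used with the square in App.~A. Likewise, $D_0$ is the test space used in the matrix equation (22) of that paper.}
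\begin{equation}\label{ell}
\cB(v,v)\ge\alpha_2\|v\|^2\quad\text{for all }v\in D_0 .
\end{equation}
Let $Q$ be the orthogonal projection onto $D_0$, let $Q^\perp=1-Q$, and set
\begin{equation}\label{gamma}
\gamma=\sup\left\{|\cB(Q^\perp w,v)|\colon\ w\in H,\ v\in D_0,\ \|w\|\le1,\ \|v\|\le1\right\}.
\end{equation}
This is the constant $\|QBQ^\perp\|$ of (\ref{main}). Indeed, $B$ is defined by $\bk{Bw}{v}=\cB(w,v)$, so the supremum over $v$ in (\ref{gamma}) equals $\|QBQ^\perp w\|$. If $\gamma=\infty$, then (\ref{main}) holds trivially. The following statement therefore contains \cite[Thm.~2]{BH13}.

\begin{theorem}\label{thm:main}
Let $\cB$ be a bilinear form on any real inner product space $H$, and let $D$ be a translate of a finite-dimensional subspace $D_0\subset H$. Suppose that (\ref{ell}) holds and that $\gamma<\infty$. If $\phi\in H$ and $\hat\phi\in D$ satisfy (\ref{orth}), then
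\[
\err^2\le\left(1+\frac{\gamma^2}{\alpha_2^2}\right)\err_0^2 .
\]
\end{theorem}

\begin{proof}
Write $\phi-\hat\phi=v+w$ with $v\in D_0$ and $w\perp D_0$. Since $D=\hat\phi+D_0$, we have $\|w\|=\err_0$. By (\ref{ell}), (\ref{orth}) and (\ref{gamma}), in this order,
\begin{equation}\label{chain}
\alpha_2\|v\|^2\le\cB(v,v)=-\cB(w,v)\le\gamma\,\err_0\,\|v\| .
\end{equation}
Hence $\|v\|\le\gamma\err_0/\alpha_2$, and $\err^2=\err_0^2+\|v\|^2$ gives the claim.
\end{proof}

The paradigm in the introduction attains equality, so the constant cannot be lowered under the hypotheses of Theorem \ref{thm:main}.

\subsection{The committor basis}\label{sec:committor}

Let $C_1,\dots,C_{n+1}\subset\cS$ be disjoint compact convex sets with nonempty interior, called cores, with $C_{n+1}=A$. Let $C$ be their union and $T=\cS\setminus C$. From now on the basis consists of the committors
\[
\chi_i(x)=\bP_x\left(X_{\tau_C}\in C_i\right),
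\]
and we suppose that $\kappa=\sup_{x\in T}\bE_x[\tau_C]$ is finite.

\paragraph{Best-approximation error}
Let $P$ be the orthogonal projection of $L^2(\cS,\mu)$ onto the functions that are constant on each core, and let $P^\perp=1-P$. Thus $P\phi=\phi$ on $T$, while on $C_i$ the function $P\phi$ is the $\mu$-average $\bar\phi_i$ of $\phi$ over $C_i$. We use the interpolant of \cite{BH13} and two abbreviations:
\[
q=\sum_{i=1}^{n+1}\bar\phi_i\chi_i,\qquad
\delta=\|P^\perp\phi\|_\infty,\qquad
\eta=\delta+\eps^{-1}\kappa\|f\|_\infty .
\]
We have $q\in D$ because $\bar\phi_{n+1}=1$. Since $\phi$ is continuous, $|P^\perp\phi|\le\delta$ holds at every point of $C$.

\begin{theorem}\label{thm:best}
For the committor basis, $\phi-q=P^\perp\phi$ on $C$ and $|\phi-q|\le\eta$ on $T$. Consequently
\begin{equation}\label{best}
\err_0^2\le\|\phi-q\|^2\le\|P^\perp\phi\|^2+\mu(T)\,\eta^2 .
\end{equation}
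\end{theorem}

\begin{proof}
By the definition of the committors, $q(x)=\bE_x[(P\phi)(X_{\tau_C})]$. In particular $q=P\phi$ on $C$. Let $x\in T$ and $I=\eps^{-1}\int_0^{\tau_C}f(X_t)\,dt$. As $\tau_C\le\tau_A$, the strong Markov property turns (\ref{FK}) into $\phi(x)=\bE_x[e^{-I}\phi(X_{\tau_C})]$. Therefore
\[
\phi(x)-q(x)=\bE_x\left[(P^\perp\phi)(X_{\tau_C})\right]-\bE_x\left[(1-e^{-I})\,\phi(X_{\tau_C})\right].
\]
The first expectation has modulus at most $\delta$. The second lies between $0$ and $\bE_x[I]\le\eps^{-1}\kappa\|f\|_\infty$. Integrating $|\phi-q|^2$ over $C$ and over $T$ gives (\ref{best}).
\end{proof}

Taking square roots in (\ref{best}) yields
\begin{equation}\label{best2}
\err_0\le\|P^\perp\phi\|+\mu(T)^{1/2}\left[\eps^{-1}\kappa\|f\|_\infty+\|P^\perp\phi\|_\infty\right].
\end{equation}
The same bound holds for the distance from $\phi$ to the linear span of all $n+1$ committors, since that span contains $D$.

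\begin{remark}\label{rem:eps}
In \cite[Thm.~3]{BH13} the bracket in (\ref{best2}) reads $\kappa\|f\|_\infty+2\|P^\perp\phi\|_\infty$. For $\eps\ge1$ that statement follows from (\ref{best2}). For small $\eps$ it can fail, as Section \ref{sec:example} shows. The factor $\eps^{-1}$ is lost in \cite[App.~B]{BH13} where (\ref{bvp}) is used in the form $L\phi=f\phi$. With the factor restored, (\ref{best2}) gives the statement for every $\eps>0$ and replaces its constant $2$ by $1$.
\end{remark}

\paragraph{Total error}
It is natural to insert Theorem \ref{thm:best} into Theorem \ref{thm:main}. However, committors have kinks at the boundaries of the cores, and these can make $\gamma$ infinite (Section \ref{sec:example}). The argument (\ref{chain}) still applies if the error is split at $q$ instead of at the best approximation.

\begin{theorem}\label{thm:total}
For the committor basis, assume (\ref{ell}) and put $b_i=2\delta\,\cE(\chi_i,\chi_i)+\eps^{-1}\eta\bk{f}{\chi_i}$. Then
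\[
\err\le\left(\|P^\perp\phi\|^2+\mu(T)\,\eta^2\right)^{1/2}
+\frac1{\alpha_2}\left(\sum_{i=1}^n\frac{b_i^2}{\mu(C_i)}\right)^{1/2}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:total}.
\end{proof}

Every term on the right is finite. The number $\cE(\chi_i,\chi_i)$ is the capacity between $C_i$ and the remaining cores.

\section{Example: a 1D double well potential}\label{sec:example}

Let $\cS=(-3,3)$, $C_1=[1,2]$ and $A=C_2=[-2,-1]$. Fix a smooth double well potential $V_1$ on $[-3,3]$ with minima in the two cores and $\int_\cS e^{-V_1}dx=1$. Fix also a smooth function $f_1\ge0$, not identically zero, with support in $(-1,1)$. We take
\[
V=\eps V_1,\qquad f=\eps^2f_1 .
\]
Then $L=\eps L_1$ with $L_1\psi=e^{V_1}(e^{-V_1}\psi')'$, and the equation in (\ref{bvp}) becomes $L_1\phi=f_1\phi$. Hence $\mu$, $\phi$ and the committors do not depend on $\eps$, whereas $\kappa=\kappa_1/\eps$ for a constant $\kappa_1<\infty$.

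\paragraph{The factor $\eps^{-1}$ is needed}
On $[1,3]$ the function $e^{-V_1}\phi'$ is constant, and it vanishes at $x=3$. So $\phi$ is constant on both cores and $P^\perp\phi=0$. The bound printed in \cite[Thm.~3]{BH13} thus equals
\[
\mu(T)^{1/2}\kappa\|f\|_\infty=\eps\,\mu(T)^{1/2}\kappa_1\|f_1\|_\infty ,
\]
which tends to zero with $\eps$. On $(-1,1)$, however, $L_1$ annihilates both committors, while $L_1\phi=f_1\phi$ is not identically zero because $\phi>0$. The distance from $\phi$ to the span of the committors is therefore positive and independent of $\eps$. The printed bound fails for all sufficiently small $\eps$.

\paragraph{The constant $\gamma$ can be infinite}
Now fix $\eps$. The committor $\chi_1$ equals $0$ to the left of $-1$ and $1$ to the right of $1$. In between, $e^{-V_1}\chi_1'$ is a constant $c>0$. Thus
\[
\cB(w,\chi_1)=\eps c\,\bigl(w(1)-w(-1)\bigr)+\eps^{-1}\bk{fw}{\chi_1},\qquad w\in H .
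\]
For $w_k(x)=\max\{0,1-k|x-1|\}$ we have $\|w_k\|\to0$ and $\cB(w_k,\chi_1)\to\eps c$ as $k\to\infty$. Moreover $Qw_k=t_k\chi_1$ with $t_k\to0$. Hence $\cB(Q^\perp w_k,\chi_1)\to\eps c>0$, and so $\gamma=\infty$. Contrary to the comment after \cite[Thm.~2]{BH13}, the finite rank of $Q$ does not make $\|QBQ^\perp\|$ finite. The theorem remains true here, but gives no information.

\section{Conclusions}

The $L^2$ bound of Banisch and Hartmann follows from testing the error equation with the projected error. Their committor estimate, with the temperature factor restored, follows from stopping the Feynman--Kac formula at the cores. Neither proof uses reversibility. All bounds in this article assume that the Galerkin equations are known exactly, so the error made by sampling their coefficients is not covered.

\appendix

\section{Proof of Theorem \ref{thm:total}}\label{app:total}

We use the Dirichlet principle (see, e.g., \cite[Ch.~7]{BdH}): the committor $\chi_i$ lies in $H$ and minimizes $\cE(\psi,\psi)$ among all $\psi\in H$ with $\psi\ge1$ on $C_i$ and $\psi\le0$ on $C\setminus C_i$.

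Let $r=\phi-q$. By Theorem \ref{thm:best}, $|r|\le\delta$ on $C$ and $|r|\le\eta$ on $\cS$. The two functions $w_\pm=\delta(2\chi_i-1)\pm r$ are therefore nonnegative on $C_i$ and nonpositive on $C\setminus C_i$. So $\chi_i+tw_\pm$ is admissible in the Dirichlet principle for every $t\ge0$, and differentiation at $t=0$ gives
\[
0\le\cE(w_\pm,\chi_i)=2\delta\,\cE(\chi_i,\chi_i)\pm\cE(r,\chi_i).
\]
Since also $|\bk{fr}{\chi_i}|\le\eta\bk{f}{\chi_i}$, we obtain $|\cB(r,\chi_i)|\le b_i$.

Now $\phi-\hat\phi=r+v$ with $v=q-\hat\phi=\sum_{i=1}^na_i\chi_i\in D_0$. As $v=a_i$ on $C_i$, we have $\sum_{i=1}^n a_i^2\mu(C_i)\le\|v\|^2$. By (\ref{ell}), (\ref{orth}) and the Cauchy--Schwarz inequality,
\[
\alpha_2\|v\|^2\le\cB(v,v)=-\cB(r,v)\le\sum_{i=1}^n|a_i|\,b_i
\le\|v\|\left(\sum_{i=1}^n\frac{b_i^2}{\mu(C_i)}\right)^{1/2}.
\]
The claim follows from $\err\le\|r\|+\|v\|$ and (\ref{best}). \qed

\end{document}
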